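\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cQ{\mathcal{Q}}
\def\lc{\lambda_{\mathrm{crit}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The critical forward position\\ in a McKean-Vlasov commodity game with convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the commodity game of A\"id, Bonesini, Callegaro and Campi, a producer and a consumer control drift and volatility at quadratic cost, hold opposite forward positions on $\lambda$ units, and penalize the integrated variance of these positions. We determine when the game remains well posed if each player has further convex costs or constraints of her own. Up to an explicit position $\lc$, there is exactly one open-loop Nash equilibrium, for every horizon and all such costs. This bound is optimal. If $|\lambda|>\lc$ and the horizon is long enough, some time-independent convex running costs with Lipschitz gradient give two equilibria, and some convex constraints with linear costs give none. The bound is infinite exactly when the normalized risk aversions differ by a factor of at most $7+4\sqrt3$. For very unequal risk aversions, ordinary constraints suffice. Constant ramp limits alone give, for suitable parameters, a calm and a volatile equilibrium. If the production drift must be nonnegative and the nominal volatility of consumption is an increasing affine function of its level, then for any horizon and any $\lambda\neq0$ there is no equilibrium once the producer is sufficiently risk-averse.
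\end{abstract}

\smallskip
\textbf{MSC2020 subject classification}: 91A15, 49N80, 91G30.

\section{Introduction}

In this paper, we study the limits of the commodity market model of \cite{ABCC}. A producer and a consumer move the spot price by controlling the drift and the volatility of their rates. They are bound by a forward contract, and each dislikes the variance of her position. All costs are quadratic and no control is constrained. Under two conditions on a system of Riccati equations, \cite{ABCC} construct a Nash equilibrium, and they use its payoffs to price the contract. Actual plants have ramp limits, irreversible investments and non-quadratic costs. We ask whether the equilibrium, on which the price rests, survives these features.

The answer depends on the size of the contract. The means of the two rates interact as in a symmetric Cournot duopoly. Their fluctuations interact with strengths set by the two risk aversions. In the original model these are two separate games. A constraint couples them, because the room that a player has to offset a shock depends on how far her mean control is from the constraint. We find the exact position at which such a coupling can begin to destroy uniqueness or existence.

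Linear-quadratic McKean-Vlasov games with finitely many players are treated by \cite{MP} and \cite{CDH}, and in the zero-sum case by \cite{SWW}. Beyond the quadratic case, the usual tools are monotonicity, which goes back to \cite{Rosen}, and potentials in the sense of \cite{MS}. For recent uses in stochastic differential games, see \cite{CJR} and \cite{HS}. Our positive result applies Rosen's weighting argument. For two quadratic forms, it is also classical that the absence of suitable weights yields a direction in which both are negative; this follows from the convexity theorem of \cite{Dines}. The difficulty is to turn such a direction into two equilibria when the noises are independent and the costs are deterministic and do not depend on time.

Constraints are known to matter in related markets. \cite{Hurkens} finds multiple Bayesian equilibria in Cournot models, caused by the kink of the demand curve at price zero. Here the price stays linear and each player's problem is strictly concave. \cite{LC} study ramping constraints in a multi-period electricity market with strategic offers and bids. We know of no earlier threshold or counterexample for the game of \cite{ABCC} with convex costs.

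\paragraph{Mathematical results.}
Theorems~\ref{thm:unique} and~\ref{thm:sharp} identify the largest position $\lc$ for which the game has a unique equilibrium for all horizons and all added convex costs. Above $\lc$ and on long horizons, uniqueness already fails for time-independent running costs with Lipschitz gradient. The construction uses exponential growth as a clock, so that these costs reproduce a one-period game. Theorems~\ref{thm:ramp} and~\ref{thm:none} concern two specific changes of the original model, with a very risk-averse producer. The first gives two equilibria and the second gives none. Both rest on estimates for tracking a Brownian noise with a drift that is bounded on one side.

\paragraph{Economic insights.}
A very risk-averse producer stabilizes the price by following the consumer's shocks. To do so she keeps her mean ramp below its limit, by a margin that grows with his volatility. This allows two outcomes. In the calm one, supply is high and the consumer ramps at his limit. He cannot correct shocks with his drift, so he pays to lower his volatility, and the producer needs little margin. In the volatile one, supply is low and the consumer stays below his limit. He corrects shocks with his drift and leaves his volatility high, so the producer keeps a wide margin and supply stays low. With the same ramp limits and no forward contract, the equilibrium is unique.

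\paragraph{Organization of the paper.}
Section~\ref{sec:model} sets up the game and Section~\ref{sec:main} states the results. The threshold is established in Section~\ref{sec:threshold} and the two examples in Section~\ref{sec:examples}. The appendices prove three auxiliary lemmas.

\paragraph{Notations.}
We write $\bar X=\E[X]$, $\tilde X=X-\bar X$ and $x_\pm=\max(\pm x,0)$. For processes, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\mathbb P\otimes dt)$, and ``measure'' means $\mathbb P\otimes dt$. A dot denotes a time derivative.

\section{The model}\label{sec:model}

\subsection{Market model}
Let $W,B$ be independent Brownian motions with augmented filtration $(\mathcal F_t)_{t\le T}$. Let $\cA$ be the Hilbert space of square-integrable progressively measurable $\mathbb R^2$-valued processes. The producer chooses $(u,z)\in\cA$ and the consumer chooses $(v,y)\in\cA$. The rates and the spot price are
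\[
dq_t=u_t\,dt+z_t\,dW_t,\qquad dc_t=v_t\,dt+y_t\,dB_t,\qquad S_t=s_0-\rho_pq_t+\gamma\rho_cc_t .
\]
The payoffs of \cite{ABCC} are
\begin{align*}
J_p={}&\E\Big[\int_0^T\Big(q_tS_t-\frac{k_p}2u_t^2-\frac{\ell_p}2(z_t-\sigma_p)^2\Big)dt+F-\lambda S_T\Big]-\eta_p\lambda^2\|\tilde S\|^2,\\
J_c={}&\E\Big[\int_0^T\Big(c_t(p_0+p_1S_t)-\gamma c_t(S_t+\delta_0)-\frac{k_c}2v_t^2-\frac{\ell_c}2(y_t-\sigma_c)^2\Big)dt-F+\lambda S_T\Big]\\
&-\eta_c\lambda^2\|\tilde S\|^2 .
\end{align*}
The position $\lambda$ and the price $F$ are real. All other constants, including $q_0$ and $c_0$, are positive, and $\gamma>p_1$.

\subsection{Technologies and equilibria}
\begin{definition}
A \emph{technology} is a pair of proper, convex, lower semicontinuous functionals $\cG_p,\cG_c:\cA\to(-\infty,+\infty]$. It is \emph{regular} if
\[
\cG_p=\E\int_0^Tg_p(q_t,u_t,z_t)\,dt,\qquad \cG_c=\E\int_0^Tg_c(c_t,v_t,y_t)\,dt
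\]
for convex functions $g_p,g_c:\mathbb R^3\to\mathbb R$ with Lipschitz gradient. A \emph{Nash equilibrium} is a pair of strategies such that $(u,z)$ maximizes $J_p-\cG_p$ given the process $(v,y)$, and $(v,y)$ maximizes $J_c-\cG_c$ given the process $(u,z)$.
\end{definition}

Since the value $+\infty$ is allowed, technologies include ramp limits, volatility bounds and state constraints such as $q_t\ge0$.

\section{Nash equilibria}\label{sec:main}

\subsection{Main results}
Define the normalized risk aversions
\[
\theta_1=\eta_p\rho_p,\qquad\theta_2=\frac{\eta_c\gamma\rho_c}{\gamma-p_1},
\]
and let $\theta_{\max}$ and $\theta_{\min}$ be the larger and the smaller one. Set $\lc=+\infty$ if $\theta_{\max}\le(7+4\sqrt3)\theta_{\min}$, and otherwise
\begin{equation}\label{eq:lc}
\lc=\frac{2\sqrt{(\sqrt3-1)\theta_{\max}-(\sqrt3+1)\theta_{\min}}}{(2-\sqrt3)\theta_{\max}-(2+\sqrt3)\theta_{\min}} .
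\end{equation}

\begin{theorem}\label{thm:unique}
If $|\lambda|\le\lc$, then for every horizon and every technology there is exactly one Nash equilibrium.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix all parameters except $T$, with $|\lambda|>\lc$. For every sufficiently large $T$:
\begin{enumerate}
\item there is a regular technology with at least two Nash equilibria;
\item there is a technology, made of convex constraints and linear costs, with no Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ramp}
For every $K>1$ there are parameters, with $T=\lambda=1$, and constants $u_{\max},v_{\max}>0$ with the following property. The game whose only added features are the ramp limits
\[
u_t\le u_{\max},\qquad v_t\le v_{\max}
\]
has two Nash equilibria. In one of them $\E\int_0^Ty_t^2\,dt$ is more than $K$ times its value in the other, and $\E[q_T]$ is smaller.
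\end{theorem}

\begin{theorem}\label{thm:none}
Fix $\kappa>0$ and all parameters except $\eta_p$, with $\lambda\ne0$. Impose $u_t\ge0$, and replace $\sigma_c$ by $\sigma_c+\kappa c_t$ in $J_c$. For every sufficiently large $\eta_p$, this game has no Nash equilibrium.
\end{theorem}

\subsection{Comments}
\begin{enumerate}
\item The threshold does not depend on the control costs or on the nominal volatilities. For the numerical values of \cite{ABCC}, $\theta_1=\eta_p/2$ and $\theta_2=\eta_c/2$. Theorem~\ref{thm:unique} then covers every position if the risk aversions differ by a factor of at most $7+4\sqrt3\approx13.9$. For $\eta_p=0.1$ and $\eta_c=0.001$ we get $\lc\approx32.6$, about a third of the initial production rate.

\item Indifference prices are differences of equilibrium payoffs. They are therefore well defined for every technology when $|\lambda|\le\lc$. Above $\lc$ the equilibrium needed to define them may not exist.

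\item A lower bound on $T$ is necessary in Theorem~\ref{thm:sharp}, because on short horizons the quadratic control costs dominate the interaction. In Theorem~\ref{thm:none} both $T$ and $\kappa$ may be arbitrarily small, and the required $\eta_p$ depends on them.

\item The technology in Theorem~\ref{thm:sharp}-2 is not regular. Theorems~\ref{thm:ramp} and~\ref{thm:none} use a large ratio $\theta_1/\theta_2$, and we do not determine the thresholds for these two particular games.
\end{enumerate}

\section{Proof of Theorems \ref{thm:unique} and \ref{thm:sharp}}\label{sec:threshold}

\subsection{The solution approach}
After putting the game in symmetric form, we take four steps:
\begin{itemize}
\item[1)] up to $\lc$, we find weights that make the game monotone;
\item[2)] above $\lc$, we build a one-period game with two equilibria;
\item[3)] we reproduce that game approximately with time-independent costs;
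\item[4)] we smooth the costs and pass to exact equilibria.
\end{itemize}

\subsection{Preliminary reformulation of the problem}
Set $X^1=\rho_p(q-q_0)$ and $X^2=\gamma\rho_c(c-c_0)$. From now on $\alpha^1=(u,z)$ and $\alpha^2=(v,y)$ denote the drifts and volatilities of $X^1$ and $X^2$. A second profile is denoted by $\beta$, and its states by $Y$. The opponent of player $i$ is $j$. Put
\[
m_i=1+2\theta_i\lambda^2,\qquad \xi=\tilde X^1-\tilde X^2 .
\]
Multiply the two payoffs by $-\rho_p$ and $-\gamma\rho_c/(\gamma-p_1)$ respectively, and drop the terms that a player cannot affect. Player $i$ then minimizes
\begin{equation}\label{eq:game}
\cC_i(\alpha^i)+\ip{X^i}{X^i-X^j}+\frac{m_i-1}2\|\xi\|^2,
\end{equation}
where
\begin{equation}\label{eq:C}
\cC_1(u,z)=\E\int_0^T\Big(\frac{k_1}2u^2+\frac{\ell_1}2(z-\sigma_1)^2-f_1X^1-\lambda_1u\Big)dt+\cG_1(u,z),
\end{equation}
and $\cC_2$ has the same form. Here $(\cG_1,\cG_2)$ is the rescaled technology, and
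\begin{gather*}
(k_1,\ell_1)=\frac{(k_p,\ell_p)}{\rho_p},\qquad\sigma_1=\rho_p\sigma_p,\qquad\lambda_1=\lambda\rho_p,\qquad f_1=S_0-\rho_pq_0,\\
(k_2,\ell_2)=\frac{(k_c,\ell_c)}{\gamma\rho_c(\gamma-p_1)},\quad\sigma_2=\gamma\rho_c\sigma_c,\quad\lambda_2=\frac{\lambda\gamma\rho_c}{\gamma-p_1},\quad f_2=\frac{p_0-\gamma\delta_0}{\gamma-p_1}-S_0-\gamma\rho_cc_0 .
\end{gather*}
Each $\cC_i$ is proper, lower semicontinuous and strongly convex. The form of the game is symmetric, so in this section we assume $m_1\ge m_2$ and $\theta_1\ge\theta_2$.

The gradient in $X^i$ of the last two terms of \eqref{eq:game} is
\[
A_iX=2\bar X^i-\bar X^j+(1+m_i)\tilde X^i-m_i\tilde X^j .
\]
We use the same formula for pairs of random variables. By convexity, $\alpha$ is a Nash equilibrium if and only if its costs are finite and
\begin{equation}\label{eq:VI}
\cC_i(\beta^i)-\cC_i(\alpha^i)+\ip{A_iX}{Y^i-X^i}\ge0\qquad\text{for all }\beta^i\in\cA,\ i=1,2 .
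\end{equation}

The game has a weighted potential once the opponent's mean is frozen. For $\mu\in L^2(0,T)^2$ define
\begin{gather*}
H_i(\alpha^i)=\cC_i(\alpha^i)+\|\bar X^i\|^2+\tfrac12\|\tilde X^i\|^2-\ip{\mu^j}{\bar X^i},\\
\Phi_\mu(\alpha)=H_1(\alpha^1)+\frac{m_1}{m_2}H_2(\alpha^2)+\frac{m_1}2\|\xi\|^2 .
\end{gather*}
The functional $\Phi_\mu$ has a unique minimizer. Let $\Gamma(\mu)=(\bar X^1,\bar X^2)$ be its pair of mean paths.

\begin{lemma}\label{lem:fix}
A profile $\alpha$ is a Nash equilibrium if and only if it minimizes $\Phi_\mu$ for $\mu=(\bar X^1,\bar X^2)$. Every nonempty closed bounded convex set $\cK\subset L^2(0,T)^2$ with $\Gamma(\cK)\subset\cK$ contains the pair of mean paths of a Nash equilibrium.
\end{lemma}

\begin{proof}
The minimizer of $\Phi_\mu$ is characterized by \eqref{eq:VI} with $A_iX+\bar X^j-\mu^j$ in place of $A_iX$. This gives the first claim. By strong convexity, the minimizer is Lipschitz in $\mu$. Hence $\Gamma$ is Lipschitz into $H^1(0,T)^2$, which embeds compactly in $L^2(0,T)^2$. Schauder's theorem gives a fixed point in $\cK$.
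\end{proof}

\subsection{First step: positions up to $\lc$}
Let $\varrho=2+\sqrt3$, so that $\varrho+1/\varrho=4$ and $\varrho^2=7+4\sqrt3$. We claim that $|\lambda|\le\lc$ is equivalent to
\begin{equation}\label{eq:cond}
m_1/\varrho-\varrho m_2\le2\sqrt{1+m_1+m_2}.
\end{equation}
With $\Theta=\theta_1/\varrho-\varrho\theta_2$, this inequality reads $\lambda^2\Theta-\sqrt3\le\sqrt{3+2\lambda^2(\theta_1+\theta_2)}$. It fails exactly when $\Theta>0$ and $\lambda^2\Theta^2>2\sqrt3\,\Theta+2(\theta_1+\theta_2)$, that is, when $|\lambda|>\lc$.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Take $s=\max(\sqrt{m_2/m_1},1/\varrho)$. Then $s+1/s\le4$. By \eqref{eq:cond} we have $0\le sm_1-m_2/s\le2\sqrt{1+m_1+m_2}$, and so $(sm_1+m_2/s)^2\le4(1+m_1)(1+m_2)$. Therefore each of the two lines on the right of
\begin{align*}
s\ip{A_1X}{X^1}+\tfrac1s\ip{A_2X}{X^2}={}&2s\|\bar X^1\|^2-(s+\tfrac1s)\ip{\bar X^1}{\bar X^2}+\tfrac2s\|\bar X^2\|^2\\
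&+s(1+m_1)\|\tilde X^1\|^2-(sm_1+\tfrac{m_2}s)\ip{\tilde X^1}{\tilde X^2}+\tfrac{1+m_2}s\|\tilde X^2\|^2
\end{align*}
is nonnegative. By \eqref{eq:VI}, the equilibria are the zeros of the sum of $\partial(s\cC_1+s^{-1}\cC_2)$ and a bounded linear monotone operator on $\cA^2$. Such a sum is maximal monotone, and here it is strongly monotone. It therefore has exactly one zero \citep[Chapter II]{Brezis}.
\end{proof}

\subsection{Second step: a one-period game}
For the rest of this section, assume that \eqref{eq:cond} fails.

\begin{lemma}\label{lem:dir}
There are $r\in(0,1)$ and $s>0$ such that, for every centred random variable $Z$ of variance $s^2$, the pair $D=(D^1,D^2)=(\varrho+rZ,\,1+Z)$ satisfies
\[
Q_i:=\E[D^iA_iD]<0,\qquad i=1,2 .
\]
\end{lemma}

\begin{proof}
We have $Q_1=\sqrt3\varrho^2+s^2r((1+m_1)r-m_1)$ and $Q_2=-\sqrt3+s^2(1+m_2-m_2r)$. Thus
\[
Q_1+\varrho^2Q_2=s^2\big[(1+m_1)r^2-(m_1+\varrho^2m_2)r+\varrho^2(1+m_2)\big].
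\]
Since \eqref{eq:cond} fails, the bracket has positive discriminant and $\varrho^2m_2<m_1$. So the bracket is negative at $r=(m_1+\varrho^2m_2)/(2+2m_1)\in(0,1)$. At the value of $s$ for which $Q_2=0$, we then have $Q_1<0$. Take $s$ slightly smaller.
\end{proof}

Let $1+Z$ be lognormal with mean $1$ and variance $s^2$. Then $D^1>1$. Put $a=\E[(D^1)^2]^{1/2}$. For $R>0$ define
\begin{gather*}
\Xi_0=(0,RD^2),\qquad\Xi_1=\Xi_0+D,\\
\Lambda=\frac{m_1(R+1)}r-1-m_1,\qquad f=(\Lambda+2)\varrho-R-1,\qquad f'=\E[D^2A_2\Xi_0]+\frac{Q_2}2 .
\end{gather*}
Direct computation gives
\[
f-A_1\Xi_1=\Lambda D^1,\qquad f-A_1\Xi_0=\Lambda D^1+A_1D=f+R+m_1RZ .
\]
Fix $R$ so large that $\Lambda>0$, $f>0$, $f+R\ge m_1R$ and $2\Lambda Q_1+\E[(A_1D)^2]\le0$. Then, for $\iota\in\{0,1\}$,
\begin{equation}\label{eq:static}
\pi_\iota:=\frac{f-A_1\Xi_\iota}{\Lambda a}\ge0,\qquad\E[\pi_\iota^2]\le1,\qquad\E[D^2A_2\Xi_\iota]-f'=(-1)^\iota\frac{|Q_2|}2 .
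\end{equation}
Together with $\pi_1=D^1/a$, these relations say that $\Xi_0$ and $\Xi_1$ are both equilibria of a one-period game. In that game, player 1 picks a random variable $x$ at cost $\Lambda a\,\E[x^2]^{1/2}-f\,\E[x]$, and player 2 picks $bD^2$ with $b\in[R,R+1]$ at cost $-f'b$.

\subsection{Third step: time-independent costs}
The next lemma, proved in Appendix~\ref{app:persist}, states how accurately the one-period game must be reproduced.

\begin{lemma}\label{lem:persist}
Let $0<\delta\le1$ and $0<\varepsilon\le\delta^2/(4m_1)$. Put $\delta_1=0$ and $\delta_2=2\delta$. Suppose that a profile $\beta$ with finite costs satisfies, for $i=1,2$ and all $\alpha^i\in\cA$,
\begin{equation}\label{eq:approx}
\cC_i(\alpha^i)-\cC_i(\beta^i)+\ip{A_iY}{X^i-Y^i}\ge\delta_i\|\bar X^i-\bar Y^i\|-\varepsilon\big(1+\|X^i-Y^i\|^2\big).
\end{equation}
Then there is a Nash equilibrium with $\|\bar X^i-\bar Y^i\|\le\delta$ for $i=1,2$.
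\end{lemma}

Write $T=L^3$. Below, $o(1)$ refers to $L\to\infty$ and is uniform over strategies. The affine terms of \eqref{eq:C} are time-independent running costs, so we let the technology cancel them. We then divide time and both objectives by $L$. The game keeps the form \eqref{eq:game}, with horizon $N=L^2$ and
\[
\cC_1=\cQ_1+\E\int_0^Ng_1(X^1,u,z)\,dt,\qquad\cQ_1=\frac{k_1}{2L^2}\|u\|^2+\frac{\ell_1}{2L}\|z\|^2,
\]
and likewise for player 2. The functions $g_i$ are ours to choose.

Let $\omega(t)=\omega_0e^t$, where $\omega_0>0$ is such that $\|\omega\|=1$. Put $\omega_1=\int_0^N\omega\,dt$ and $\tau=N-L$. Both probability densities $\omega^2$ and $\omega/\omega_1$ give mass $1-o(1)$ to $[N-L/2,N]$. Define $\varsigma>0$ by $\varsigma^2(N-3L)=\log(1+s^2)$, and set
\[
\mathcal E_{t',t}=\exp\big(\varsigma(B_t-B_{t'})-\tfrac12\varsigma^2(t-t')\big),\qquad 1+Z=\mathcal E_{L,N-2L}.
\]
This $Z$ has the law used in the second step, and it is independent of $\mathcal F_L$. Take
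\begin{align*}
g_1(x,u,z)&=\frac{\Lambda a}{\omega_0}\Big[e^{-\tau}(u-x)+\frac{e^\tau}2(u-2x)_+\Big]-\frac f{\omega_1}x&&\text{if }u\ge x,\ z=0,\\
g_2(x,v,y)&=-\frac{f'}{\omega_1}x&&\text{if }R\le\frac{v-x}{\omega_0}\le R+1,\ y=\varsigma x,
\end{align*}
and $g_i=+\infty$ otherwise. These functions are convex and lower semicontinuous.

Let $\delta=\min(|Q_2|/4,1/3)$. For each $\iota\in\{0,1\}$ we construct a profile $\beta$ such that
\begin{equation}\label{eq:goal}
\|Y-\omega\Xi_\iota\|=o(1),\qquad\text{and \eqref{eq:approx} holds with }\varepsilon=o(1).
\end{equation}
Given the first property, it suffices to check \eqref{eq:approx} with $\omega A_i\Xi_\iota$ in place of $A_iY$.

\paragraph{Sub-step 3.1: a lower bound for player 1.}
A strategy of finite cost has $X^1=\omega x$ with $x_0=0$ and $\dot x\ge0$. Moreover,
\[
\E\int_0^Ng_1\,dt=\Lambda a\,\mathcal N(x)-\frac f{\omega_1}\E\int_0^N\omega x\,dt,\qquad
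\mathcal N(x)=\E\int_0^N\Big[e^{t-\tau}\dot x+\frac{e^{t+\tau}}2(\dot x-x)_+\Big]dt .
\]
Let $\pi=\min(\pi_\iota,e^L)$. Define, path by path,
\[
\psi_t=\begin{cases}\frac12\big(e^{t-\tau}+\pi^2e^{\tau-t}\big)&\text{if }e^{t-\tau}<\pi,\\ \pi&\text{otherwise.}\end{cases}
\]
Then $\psi_N=\pi$ and $-\dot\psi_t=(\psi_t-e^{t-\tau})_+\le\frac12\pi^2e^{\tau-t}$. Hence
\[
\frac d{dt}(\psi x)\le e^{t-\tau}\dot x+\tfrac12\pi^2e^{\tau-t}(\dot x-x)_+ .
\]
We have $\E[\pi^2\mid\mathcal F_t]\le e^{2t}$: by independence and \eqref{eq:static} for $t\le L$, and by the truncation for $t\ge L$. Since $x$ and $\dot x$ are adapted, integration gives $\E[\pi x_N]\le\mathcal N(x)$.

As $x$ is nondecreasing, $\ip{\omega\pi}{X^1}\le\E[\pi x_N]$. For the same reason, Chebyshev's integral inequality gives $\omega_1^{-1}\int\omega x\,dt\le\int\omega^2x\,dt$. Finally, $\E[(\pi_\iota-\pi)^2]=o(1)$. Therefore
\begin{equation}\label{eq:low1}
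\cC_1(\alpha^1)+\ip{\omega A_1\Xi_\iota}{X^1}\ge\Lambda a\big(\mathcal N(x)-\ip{\omega\pi_\iota}{X^1}\big)\ge-o(1)\|X^1\| .
\end{equation}

\paragraph{Sub-step 3.2: the lower bound is nearly attained.}
For $\iota=0$ take $\beta^1=0$. The left side of \eqref{eq:low1} is then zero. For $\iota=1$ take $Y^1=\omega x^\circ$, where
\[
x^\circ_t=\min\big(D^1,\ ae^{t-\tau}\min(1,Lt)\big).
\]
This process is adapted for large $L$, because $ae^{t-\tau}<1<D^1$ up to time $N-2L$, at which $D^1$ is known.

The term $(\dot x^\circ-x^\circ)_+$ equals $aLe^{t-\tau}$ on $[0,1/L]$ and vanishes afterwards. It contributes $a/2+o(1)$ to $\mathcal N(x^\circ)$. For $t>1/L$ we have $e^{t-\tau}\dot x^\circ=x^\circ\dot x^\circ/a$, so the other term contributes at most $\E[(D^1)^2]/(2a)+o(1)=a/2+o(1)$. Also $0\le x^\circ\le D^1$, and $x_t^\circ-D^1\to0$ in $L^2(\mathbb P)$ uniformly for $t\ge N-L/2$. Thus $\|Y^1-\omega D^1\|=o(1)$. The drift of $Y^1$ stays bounded in $L^2$, so $\cQ_1(\beta^1)=o(1)$. The left side of \eqref{eq:low1} at $\beta^1$ is therefore at most
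\[
\Lambda a^2-\E[(f-A_1\Xi_1)D^1]+o(1)=o(1).
\]
This proves the part of \eqref{eq:goal} that concerns player 1.

\paragraph{Sub-step 3.3: player 2.}
A strategy of finite cost is determined by a progressively measurable $\nu$ with values in $[R,R+1]$, through
\[
X^2=\omega x,\qquad x_t=\int_0^te^{-t'}\nu_{t'}\,\mathcal E_{t',t}\,dt' .
\]
Let $b=\int_0^Le^{-t}\nu_t\,dt+Re^{-L}$. This variable lies in $[R,R+1]$ and is independent of $Z$. The variables $\mathcal E_{t',t}$ are uniformly bounded in $L^2(\mathbb P)$. For $t'\le L$ and $t\ge N-2L$,
\[
\E[(\mathcal E_{t',t}-D^2)^2]\le(1+s^2)(e^{3\varsigma^2L}-1)=o(1).
\]
So $x_t$ is bounded in $L^2(\mathbb P)$, and $x_t-bD^2\to0$ in $L^2(\mathbb P)$ uniformly for $t\ge N-2L$. It follows that $\|X^2-\omega bD^2\|=o(1)$ and $\cQ_2=o(1)$. By \eqref{eq:static},
\[
\cC_2(\alpha^2)+\ip{\omega A_2\Xi_\iota}{X^2}=(-1)^\iota\frac{|Q_2|}2\,\bar b+o(1).
\]
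Let $\beta^2$ correspond to $\nu\equiv R+\iota$. The value of the last display at $\alpha^2$ exceeds its value at $\beta^2$ by
\[
\frac{|Q_2|}2|\bar b-R-\iota|+o(1)=\frac{|Q_2|}2\|\bar X^2-\bar Y^2\|+o(1).
\]
This completes the proof of \eqref{eq:goal}.

\subsection{Fourth step: exact equilibria}
\begin{proof}[Proof of Theorem \ref{thm:sharp}]
1. Let $L$ be so large that both profiles satisfy \eqref{eq:approx} with $\varepsilon=\delta^2/(8m_1)$, and that their paths $\bar Y^2$ are more than $2/3$ apart. This holds for all large $L$ by \eqref{eq:goal}.

Replace $g_i$ by its Moreau envelope $g_i^n(w)=\inf_{w'}\{g_i(w')+n|w-w'|^2\}$. This function is convex, has a Lipschitz gradient and increases to $g_i$. Let $\cC_i^n$ be the resulting cost, and put
\[
\Psi_n(\alpha^i)=\cC_i^n(\alpha^i)+\ip{A_iY}{X^i-Y^i}-\delta_i\|\bar X^i-\bar Y^i\|+\varepsilon\|X^i-Y^i\|^2 .
\]
These functionals are coercive and increase with $n$. They are sequentially weakly lower semicontinuous, because $\alpha^i\mapsto\bar X^i$ is compact. Passing to a weak limit of minimizers, we obtain
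\[
\lim_n\min\Psi_n=\inf\sup_n\Psi_n\ge\cC_i(\beta^i)-\varepsilon .
\]
Since $\cC_i^n(\beta^i)\le\cC_i(\beta^i)$, for large $n$ both profiles satisfy \eqref{eq:approx} for the costs $\cC_i^n$, with $2\varepsilon$ in place of $\varepsilon$. Lemma~\ref{lem:persist} gives an equilibrium near each profile. They differ because $2\delta\le2/3$. In the original variables the technology is regular.

2. Let $\beta^1$ be the strategy of Sub-step 3.2 for $\iota=1$. Let $\beta^2$ be given by the formula of Sub-step 3.3 with $\nu\equiv1$. Then $\|Y-\omega D\|=o(1)$. Discard the $g_i$, restrict player $i$ to the ray $\{s_i\beta^i:s_i\ge0\}$, and set $\cC_i=\cQ_i-s_i$ on that ray. The derivative of her objective in $s_i$ has the form $M_is_i-M_i's_j-1$, where $M_i>0$ and
\[
M_i-M_i'=2\cQ_i(\beta^i)+\ip{A_iY}{Y^i}=Q_i+o(1)<0 .
\]
At an equilibrium both derivatives are nonnegative. This forces $s_1>s_2$ and $s_2>s_1$, which is impossible.
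\end{proof}

\section{Proof of Theorems \ref{thm:ramp} and \ref{thm:none}}\label{sec:examples}

\subsection{Tracking with a one-sided drift}
The two lemmas below are proved in Appendix~\ref{app:track}. They express that a nonnegative drift of mean size $w$ can follow a noise of volatility $y$ up to an error of order $y^2/w$, and no better. The feedback used for the first is a smoothed form of the bounded-velocity follower of \cite{BSW}.

\begin{lemma}\label{lem:up}
Let $w:[0,T]\to(0,\infty)$ be deterministic, nondecreasing and $C^1$. For every $\beta^2=(v^\circ,y^\circ)\in\cA$ with $y^\circ\in L^4$ there is $\beta^1=(u^\circ,0)\in\cA$ such that
\[
0\le u^\circ\le|v^\circ|+3w,\qquad\|\tilde Y^1-\tilde Y^2\|\le2\|(y^\circ)^2/w\|+T\|(v^\circ+w)_-\| .
\]
\end{lemma}

\begin{lemma}\label{lem:down}
Let $I=[t_0,t_0+h]\subset[0,T]$, $\chi(t)=(t_0+h-t)/h$ and $\delta>0$. Every profile satisfies
\[
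\E\int_I\chi\,y^2\,\mathbf 1_{\{|\xi|\le\delta\}}\,dt\le6\delta\,\E\int_I\Big(\chi|\tilde u-\tilde v|+\frac{|\xi|}h\Big)dt .
\]
\end{lemma}

We shall combine Lemma~\ref{lem:down} with the bound $\E|\tilde u_t|\le2\bar u_t$, which holds when $u\ge0$. We also use the usual adjoint identity. If $\Upsilon$ is adapted and square-integrable, $\psi_t=\E[\int_t^T\Upsilon_s\,ds\mid\mathcal F_t]$, and $\psi^B$ is the coefficient of $dB$ in $d\psi$, then It\^o's formula gives
\begin{equation}\label{eq:adj}
\ip{\Upsilon}{X^2}=\ip{\psi}{v}+\ip{\psi^B}{y}\qquad\text{for all }(v,y)\in\cA .
\end{equation}

\subsection{Ramp limits: proof of Theorem \ref{thm:ramp}}

\paragraph{Step 1: parameters and candidate sets.}
Let $h$ be the reciprocal of a large integer, and put $b=h^{3/4}$. We first fix $h$ small and then let a second parameter $\sigma$ tend to zero. Constants in $O(\cdot)$ may depend on $h$, but on nothing else. Take $T=\lambda=1$, rescaled ramp limits $U_1=3b$ and $U_2=b$, and
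\begin{gather*}
k_1=2,\quad\ell_1=1,\quad\sigma_1=\sigma,\quad f_1=5b,\quad\lambda_1=1+k_1U_1,\quad m_1=\sigma^{-4},\\
k_2=2h^2,\quad\ell_2=h,\quad\sigma_2=\sigma,\quad f_2=0,\quad\lambda_2=k_2U_2,\quad m_2=2 .
\end{gather*}
These values come from admissible original parameters. Given $\gamma>p_1>0$ and $\delta_0>0$, the $\lambda_i$ determine $\rho_p$ and $\rho_c$. Choosing $\rho_pq_0=\gamma\rho_cc_0>0$, the $f_i$ determine $s_0>0$ and $p_0>0$. The remaining parameters are then determined and positive.

Replace $X^i$ by the shortfall $U_it-X^i$, and $(W,B)$ by $(-W,-B)$. The game keeps the form \eqref{eq:game}, with constraints $u,v\ge0$ and
\[
\cC_1=\E\int_0^1\Big(u^2+\frac12(z-\sigma)^2+u+5b(1-t)X^1\Big)dt,\quad
\cC_2=\E\int_0^1\Big(h^2v^2+\frac h2(y-\sigma)^2+btX^2\Big)dt .
\]
Let $M=50$. Let $\cK$ be the set of pairs of nondecreasing functions $\mu^i\in H^1(0,1)$ with $\mu^i(0)=0$ and $\|\dot\mu^i\|\le M$. Divide $[0,1]$ into cells of length $h$, and define
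\begin{align*}
\cK_0&=\{\mu\in\cK:\ \mu^1(1)\le b/4,\ \mu^2(1)\le h\},\\
\cK_1&=\{\mu\in\cK:\ \mu^1\text{ increases by at least }10^{-5}h^{3/2}\text{ on every cell}\}.
\end{align*}
Both sets are nonempty, compact and convex. We take $h$ so small that $5b\le1$ and $60b\le10^{-5}\sqrt h$. In particular the two sets are disjoint. We show that each is invariant under $\Gamma$.

\paragraph{Step 2: the consumer's problem.}
For $\mu\in\cK_0\cup\cK_1$ we find $\beta^2=(v^\circ,y^\circ)$ with $v^\circ\ge0$ such that
\begin{equation}\label{eq:cons}
H_2(\alpha^2)-H_2(\beta^2)\ge\frac{h^2}2\|\alpha^2-\beta^2\|^2-O(\sigma^6)\qquad\text{for all }\alpha^2 .
\end{equation}
Apart from the constraint, $H_2$ is quadratic, and its quadratic part is at least $h^2\|\alpha^2\|^2$. Its gradient is $(2h^2v+\psi,\ h(y-\sigma)+\psi^B)$, where $\psi$ is as in \eqref{eq:adj} with $\Upsilon=2\bar X^2+\tilde X^2+bt-\mu^1$.

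\emph{Case $\mu\in\cK_0$.} Take $v^\circ=0$ and $y^\circ=\sigma h/(h+1-t)$. At this strategy the second component of the gradient vanishes, and
\[
\psi_t\ge(1-t)\Big(\frac b4+\int_0^ty^\circ\,dB\Big).
\]
The integral is a centred Gaussian variable of variance at most $\sigma^2$, so $\|\psi_-\|=O(\sigma^3)$. For $v\ge0$ we have $\ip{\psi}{v}\ge-\frac{h^2}2\|v\|^2-\frac1{2h^2}\|\psi_-\|^2$. This gives \eqref{eq:cons}.

\emph{Case $\mu\in\cK_1$.} Setting the gradient to zero, we find the unconstrained minimizer
\[
v^*=V-\frac P{2h^2}\tilde X^2,\qquad y^\circ=\frac{\sigma h}{h+P}\in\Big[\frac\sigma3,\sigma\Big],\qquad P(t)=\sqrt2h\tanh\frac{1-t}{\sqrt2h}.
\]
Here $V$ solves $V-h^2\ddot V=(\dot\mu^1-b)/2$ with $\dot V(0)=V(1)=0$. Hence $\|V\|\le(M+1)/2$ and
\[
V(t)=\frac12\int_0^1G(t,s)(\dot\mu^1(s)-b)\,ds,\qquad G(t,s)=\frac{\cosh\frac{t\wedge s}h\,\sinh\frac{1-t\vee s}h}{h\cosh\frac1h}.
\]
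For $t<1$, the quantity $h\,\partial_s\log G$ is at most $1$ everywhere and at least $-2$ for $s\le1-h$. So on each cell but the last, the maximum of $G(t,\cdot)$ is at most $e^2$ times its minimum. On the last cell it is at most $e^3$ times the minimum on the preceding cell. Since $e^2+e^3<30$,
\[
\int_0^1G\dot\mu^1\,ds\ge10^{-5}h^{3/2}\sum_{\text{cells }I}\min_IG(t,\cdot)\ge\frac{10^{-5}\sqrt h}{30}\int_0^1G\,ds\ge2b\int_0^1G\,ds .
\]
Also $\int_0^1G\,ds=1-\cosh(t/h)/\cosh(1/h)\ge(1-t)/2$. Therefore $V(t)\ge b(1-t)/4$.

Now $0\le P\le1-t$, and under this feedback $\tilde X^2_t$ is a centred Gaussian variable of variance at most $\sigma^2$. Hence $\|v^*_-\|=O(\sigma^3)$. So \eqref{eq:cons} holds with $v^\circ=v^*_+$, and $\|v^\circ-V\|=O(\sigma)$.

\paragraph{Step 3: an energy estimate.}
Apply Lemma~\ref{lem:up} with $w=h/(h+1-t)$ if $\mu\in\cK_0$, and with $w=1$ if $\mu\in\cK_1$. In both cases $0<y^\circ\le\sigma w$ and $v^\circ\ge0$, so $\frac{m_1}2\|\tilde Y^1-\tilde Y^2\|^2\le2\|w\|^2$. Let $\alpha$ minimize $\Phi_\mu$. Since $u$, $u^\circ$ and $\mu^2$ are nonnegative,
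\[
H_1(\alpha^1)\ge\|u\|^2+\bar X^1_1-\tfrac14\|\mu^2\|^2,\qquad H_1(\beta^1)\le2\|u^\circ\|^2+2\E\int_0^1u^\circ dt+\sigma^2 .
\]
Thus $\Phi_\mu(\alpha)\le\Phi_\mu(\beta)$ and \eqref{eq:cons} give
\begin{equation}\label{eq:energy}
\begin{split}
\|u\|^2+\bar X_1^1&+\frac{\|\xi\|^2}{2\sigma^4}+\frac{h^2\|\alpha^2-\beta^2\|^2}{4\sigma^4}\\
&\le\frac{\|\mu^2\|^2}4+2\|u^\circ\|^2+2\E\int_0^1u^\circ dt+2\|w\|^2+O(\sigma^2).
\end{split}
\end{equation}
In particular, $\|\alpha^2-\beta^2\|=O(\sigma^2)$ in both cases.

\paragraph{Step 4: invariance.}
Let $\mu\in\cK_0$. Then $u^\circ\le3w$, $\|w\|^2\le h$ and $\int_0^1w\,dt=h\log(1+1/h)$. The right side of \eqref{eq:energy} is at most $21h+6h\log(1+1/h)+O(\sigma^2)$. This is less than $b/4$ when $h$, and then $\sigma$, are small. Since also $\|v\|=O(\sigma^2)$, we get $\Gamma(\mu)\in\cK_0$.

Let $\mu\in\cK_1$. For small $\sigma$ we have $\|u^\circ\|\le M/2+4$, so the right side of \eqref{eq:energy} is at most $\frac34M^2+9M+43\le M^2$. Hence
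\[
\|u\|\le M,\qquad\|v\|\le M,\qquad\|\tilde v\|=O(\sigma),\qquad\|\xi\|^2\le2M^2\sigma^4 .
\]
Apply Lemma~\ref{lem:down} on a cell $I$, with $\delta=3M\sigma^2/\sqrt h$. The set $\{|\xi|>\delta\}$ has measure at most $h/4$, while $\int_I\chi\,dt=h/2$. Since $y^\circ\ge\sigma/3$ and $\|y-y^\circ\|=O(\sigma^2)$, we obtain
\[
\frac{\sigma^2h}{36}-O(\sigma^3)\le\frac{18M\sigma^2}{\sqrt h}\Big(2\int_I\bar u\,dt+O(\sigma)\Big).
\]
So $\int_I\bar u\,dt\ge h^{3/2}/64800-O(\sigma)$, and $\Gamma(\mu)\in\cK_1$ for small $\sigma$.

By Lemma~\ref{lem:fix}, each of $\cK_0$ and $\cK_1$ yields a Nash equilibrium. In the first, $\|y\|^2\le\sigma^2h+O(\sigma^3)$ and the shortfall satisfies $\bar X^1_1\le b/4$. In the second, $\|y\|^2\ge\sigma^2/9-O(\sigma^3)$ and $\bar X_1^1\ge60b$. Taking $h<1/(10K)$ concludes the proof. \qed

\subsection{Irreversible production: proof of Theorem \ref{thm:none}}
The consumer's nominal volatility in the rescaled game is $\sigma+\kappa X^2$, where now $\sigma=\gamma\rho_c(\sigma_c+\kappa c_0)>0$. The map $(v,y)\mapsto(v,y-\kappa X^2)$ is a linear isomorphism of $\cA$, whose inverse is obtained by solving a linear SDE. So $\cC_2$ is still strongly convex, and Lemma~\ref{lem:fix} applies.

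Suppose that equilibria $\alpha$ exist along a sequence $m_1\to\infty$. Put
\[
\mu=(\bar X^1,\bar X^2),\qquad n=1+\int_0^T\mu^1\,dt .
\]
The function $\mu^1$ is nonnegative and nondecreasing. Below, constants $C$ do not depend on $m_1$.

\paragraph{Step 1: the consumer's problem.}
Let $\beta^2=(v^\circ,y^\circ)$ minimize $H_2$, and write $Y$ for its state. Let $P$ solve
\[
-\dot P=1+\kappa^2\Pi-\frac{P^2}{k_2},\qquad P(T)=0,\qquad\text{where }\Pi=\frac{\ell_2P}{\ell_2+P}.
\]
By comparison, $P$ exists on $[0,T]$ and $0\le P\le(1+\kappa^2\ell_2)T$. We have
\begin{equation}\label{eq:fb}
v^\circ=\dot{\bar Y}-\frac P{k_2}\tilde Y,\qquad y^\circ=\frac{\ell_2}{\ell_2+P}(\sigma+\kappa Y),
\end{equation}
where $\bar Y$ is the unique solution of
\begin{equation}\label{eq:mean}
k_2\ddot{\bar Y}=2\bar Y+\kappa\Pi(\sigma+\kappa\bar Y)-\mu^1-f_2,\qquad\bar Y_0=0,\quad k_2\dot{\bar Y}_T=\lambda_2 .
\end{equation}
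Indeed, for this strategy $\psi=\lambda_2-k_2v^\circ$ is the process in \eqref{eq:adj} associated with
\[
\Upsilon=2\bar Y+\tilde Y-\mu^1-f_2-\kappa\ell_2(y^\circ-\sigma-\kappa Y),
\]
and $\psi^B=Py^\circ=-\ell_2(y^\circ-\sigma-\kappa Y)$. So the gradient of $H_2$ vanishes.

Multiplying \eqref{eq:mean} by $\bar Y$ and integrating gives $\|\dot{\bar Y}\|^2\le Cn\sup|\bar Y|$. Hence $\sup|\bar Y|\le Cn$, and then \eqref{eq:mean} gives $\sup|\dot{\bar Y}|\le Cn$. The moment estimate for the linear SDE defined by \eqref{eq:fb} yields
\begin{equation}\label{eq:L4}
\sup_t\E\big[(v_t^\circ)^4+(y^\circ_t)^4\big]\le Cn^4 .
\end{equation}

\paragraph{Step 2: the producer tracks closely.}
Apply Lemma~\ref{lem:up} with $w=m_1^{1/4}n$. Since $(v^\circ+w)_-\le(v^\circ)^2/w$, the tracking error of $\beta$ is at most $Cn\,m_1^{-1/4}$. Moreover,
\begin{gather*}
H_1(\beta^1)\le Cw^2+\|\mu^2\|^2,\qquad H_1(\alpha^1)\ge-C-\|\mu^2\|^2,\\
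H_2(\alpha^2)-H_2(\beta^2)\ge C^{-1}\|\alpha^2-\beta^2\|^2,\qquad\|\mu^2\|\le C(n+\|\alpha^2-\beta^2\|).
\end{gather*}
The inequality $\Phi_\mu(\alpha)\le\Phi_\mu(\beta)$ therefore gives, for large $m_1$,
\begin{equation}\label{eq:close}
\|\xi\|^2+\|\alpha^2-\beta^2\|^2\le Cn^2m_1^{-1/2}.
\end{equation}

\paragraph{Step 3: such close tracking is impossible.}
Apply Lemma~\ref{lem:down} with $I=[0,T]$ and $\delta=n\,m_1^{-1/8}$. We have $\|v\|\le Cn$ and
\[
\E\int_0^T\chi|\tilde u|\,dt\le2\int_0^T\chi\dot\mu^1\,dt=\frac2T\int_0^T\mu^1\,dt\le Cn .
\]
Together with \eqref{eq:close}, the lemma gives $\E\int_0^T\chi\,(y^\circ)^2\mathbf 1_{\{|\xi|\le\delta\}}\,dt=o(n^2)$. By \eqref{eq:close}, the measure of $\{|\xi|>\delta\}$ tends to zero. So $y^\circ/n\to0$ in measure, and then in $L^2$ by \eqref{eq:L4}. By \eqref{eq:fb},
\begin{equation}\label{eq:small}
\|\sigma+\kappa\bar Y\|=o(n).
\end{equation}
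Multiply \eqref{eq:mean} by $\varphi(t)=\sin(\pi t/(2T))$ and integrate by parts twice. Since $\mu^1$ and $\varphi$ are nondecreasing, Chebyshev's integral inequality gives
\[
\frac2\pi(n-1)\le\int_0^T\mu^1\varphi\,dt\le C(1+\|\bar Y\|)\le C+o(n).
\]
Thus $n$ is bounded. The functions $\sigma+\kappa\bar Y$ are then uniformly Lipschitz, and they equal $\sigma>0$ at time zero. By \eqref{eq:small} they tend to zero in $L^2(0,T)$, a contradiction. \qed

\appendix
\section{Proof of Lemma \ref{lem:persist}}\label{app:persist}
Suppose $\|\mu^i-\bar Y^i\|\le\delta$ for $i=1,2$, and let $\alpha$ minimize $\Phi_\mu$. Put $\Delta=X-Y$ and $x_i=\|\bar\Delta^i\|$. Test the optimality condition of $\alpha^i$ at $\beta^i$ and add \eqref{eq:approx}. This gives
\[
2x_i^2+(\delta_i-\delta)x_i+\|\tilde\Delta^i\|^2+m_i\ip{\tilde\Delta^i-\tilde\Delta^j}{\tilde\Delta^i}\le\varepsilon\big(1+x_i^2+\|\tilde\Delta^i\|^2\big).
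\]
Add these two inequalities with weights $1$ and $m_1/m_2\in[1,m_1]$. The inner products combine to $m_1\|\tilde\Delta^1-\tilde\Delta^2\|^2\ge0$. Since $\varepsilon\le1/2$, we obtain
\[
\tfrac32x_1^2-\delta x_1+\delta x_2\le2m_1\varepsilon\le\tfrac12\delta^2 .
\]
Hence $x_1\le\delta$. As $\frac32x_1^2-\delta x_1\ge-\delta^2/6$, we also have $x_2\le2\delta/3$. So $\Gamma$ preserves the product of the two balls, and Lemma~\ref{lem:fix} applies. \qed

\section{Proofs of the tracking estimates}\label{app:track}

\begin{proof}[Proof of Lemma \ref{lem:up}]
For $\delta>0$ let $\zeta$ solve the equation with Lipschitz drift
\[
d\zeta=\phi\,dt-y^\circ dB,\qquad\zeta_0=0,\qquad\phi=-w\,\mathrm{sgn}(\zeta)\min(1,|\zeta|/\delta).
\]
The process $|\zeta|^3/(3w)$ is nonnegative and starts at zero. Since $\dot w\ge0$, its It\^o drift is at most $-\zeta^2+\delta^2+|\zeta|(y^\circ)^2/w$. Localizing and taking expectations, we get
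\[
\|\zeta\|^2\le T\delta^2+\|\zeta\|\,\|(y^\circ)^2/w\| .
\]
So $\|\zeta\|\le2\|(y^\circ)^2/w\|$ for small $\delta$; if $y^\circ=0$, then $\zeta=0$. Put $u^\circ=(v^\circ+w)_++w+\phi$. It satisfies the stated bounds, and
\[
Y^1_t-Y^2_t=2\int_0^tw\,ds+\zeta_t+\int_0^t(v^\circ+w)_-\,ds .
\]
Centring removes the first term and does not increase the norms of the other two.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:down}]
Let $\varphi(x)=\sqrt{\delta^2+x^2}-\delta$. Then $0\le\varphi(x)\le|x|$, $|\varphi'|\le1$ and $\varphi''(x)\ge(3\delta)^{-1}\mathbf 1_{\{|x|\le\delta\}}$. We have $d\xi=(\tilde u-\tilde v)\,dt+z\,dW-y\,dB$, and $\chi$ vanishes at the right end of $I$. It\^o's formula for $\chi\varphi(\xi)$ gives
\[
0=\E[\varphi(\xi_{t_0})]+\E\int_I\Big(-\frac{\varphi(\xi)}h+\chi\varphi'(\xi)(\tilde u-\tilde v)+\frac\chi2\varphi''(\xi)(z^2+y^2)\Big)dt .
\]
Drop the nonnegative terms containing $\varphi(\xi_{t_0})$ and $z^2$, and insert the three bounds on $\varphi$.
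\end{proof}

\end{document}
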